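# Iterated Gossez Extensions and Surjectivity of Maximal Monotone Operators

Claude

*Autonomous unpublished manuscript*

Surjectivity theorems for maximal monotone operators of type (D) produce solutions in the bidual, by means of Gossez's extension. The inverse of this extension is a maximal monotone operator on the dual space, so the construction can be repeated as long as type (D) persists. We say that an operator is of type $(\mathrm D_n)$ if the first $n$ operators of this sequence, beginning with the given one, are of type (D). We prove that, for every $n\ge1$, every nonreflexive real Banach space carries an operator with finite-valued Fitzpatrick function that is of type $(\mathrm D_n)$ but not of type $(\mathrm D_{n+1})$. We then extend James's weak compactness theorem to operators of type $(\mathrm D_2)$: over an interior point of the range, all solutions in the bidual belong to the space itself. For surjective maximal monotone operators, type $(\mathrm D_2)$ is equivalent to a weak compactness property of the Fitzpatrick function, and it implies type $(\mathrm D_n)$ for all $n$.

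Keywords: Monotone operator, type (D), Gossez extension, higher duals, surjectivity, James's theorem

2020 Mathematics Subject Classification: 47H05, 46B10, 47N10

## 1. Introduction

By Rockafellar's theorem [20], $R(S+J)=X^*$ whenever $S$ is a maximal monotone operator on a reflexive Banach space $X$ and $J$ is the duality mapping. Without reflexivity, solutions have to be sought in the bidual. For this purpose Gossez [4] attached to an operator $T:X\rightrightarrows X^*$ an extension $\widetilde T:X^{**}\rightrightarrows X^*$, and initiated the study of operators of type (D). Marques Alves and Svaiter [8, 9, 10, 11] characterized this class by means of Fitzpatrick's convex representations [3]. On that basis, Rocco and Martínez-Legaz [18], extending [13], proved that
$$X\times X^*\subseteq\mathcal G(\widetilde S)+\mathcal G(-\widetilde T),\qquad R(\widetilde S+\widetilde T)=X^*$$
for maximal monotone operators of type (D) satisfying a qualification condition. It is enough that one of the two Fitzpatrick functions be finite-valued.

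The hypotheses of these theorems concern the operators, while the conclusions concern their extensions. This raises two questions. Can the theory be applied again to the extensions? And when can the extensions be dispensed with?

For subdifferentials both answers are known. Write $T^\sharp=\widetilde T^{-1}$, which is an operator on $X^*$. Then $(\partial f)^\sharp=\partial f^*$, so all the operators $\partial f,(\partial f)^\sharp,(\partial f)^{\sharp\sharp},\dots$ are of type (D). Moreover, $\partial f$ can be surjective only if the sublevel sets of $f$ are weakly compact. This is James's theorem [7] when $f$ is an indicator function. It was proved by Orihuela and Ruiz Galán [15] for coercive $f$ and by Saint Raymond [21] in general (see also Moors [14]).

For general operators, say that $T$ is of type $(\mathrm D_n)$ if the first $n$ terms of the sequence $T,T^\sharp,T^{\sharp\sharp},\dots$ are of type (D). The closest earlier work is that of Bueno and Svaiter [1], who showed, with explicit examples on $c_0$, that $(\mathrm D_1)$ does not imply $(\mathrm D_2)$. The operator $T^\sharp$ is also studied by Simons [22], under the name of Fitzpatrick extension. We know of no earlier example, in any space, separating $(\mathrm D_2)$ from $(\mathrm D_3)$.

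We obtain two main results.

First, the hierarchy does not stabilize in any nonreflexive space (Theorem 4.3). For each $n\ge1$ and each nonreflexive $X$, there is an operator on $X$ that is of type $(\mathrm D_n)$ and not of type $(\mathrm D_{n+1})$. It has a finite-valued Fitzpatrick function, the first $n$ operators of its sequence have dense range, and the next one does not. Thus no fixed number of successful steps guarantees the following one, unless $X$ is reflexive.

Second, level two is the level at which James's theorem holds. If $T$ is of type $(\mathrm D_2)$, on any Banach space, then $T^\sharp$ maps the interior of $R(T)$ into $X$ (Theorem 5.4). A surjective maximal monotone operator is of type $(\mathrm D_2)$ if and only if the bounded parts of the sublevel sets of its Fitzpatrick function have weakly compact projections on $X$ (Theorem 6.1). For two operators of type $(\mathrm D_2)$ whose domains have an absorbing difference, this determines when the surjectivity of $\widetilde S+\widetilde T$ passes to $S+T$ (Corollary 6.4).

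Section 2 fixes notation and lists the results that we use. Section 3 associates an operator with a decreasing sequence of norms and computes its extensions. Section 4 constructs the norms needed for the first result. Sections 5 and 6, which do not depend on Sections 3 and 4, contain the second result and its consequences.

## 2. Notation and preliminary results

All Banach spaces are real, and $\mathbb N=\{1,2,\dots\}$. We denote the $k$-th dual of a Banach space $E$ by $E^{(k)}$ and identify every space with its canonical image in its bidual. These identifications preserve the duality product. On $E\times E^*$ we use the projections $p_1,p_2$, the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$ and the functions
$$\pi(x,x^*)=\langle x,x^*\rangle,\qquad \omega(x,x^*)=\tfrac12\|x\|^2+\tfrac12\|x^*\|^2 .$$
The conjugate of a function on $E\times E^*$ is defined on $E^*\times E^{**}$, which is again the product of a space and its dual. For a convex function $f$, we put $f^{[0]}=f$ and $f^{[j+1]}=(f^{[j]})^{**}$, each biconjugate being taken on the bidual.

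The graph, domain and range of $T:E\rightrightarrows E^*$ are denoted by $\mathcal G(T)$, $D(T)$ and $R(T)$. Let $T$ be maximal monotone. The family $\mathcal H_T$ consists of the lower semicontinuous convex functions $h\ge\pi$ that agree with $\pi$ on $\mathcal G(T)$. Each of them satisfies $\{h=\pi\}=\mathcal G(T)$. Its least element is the Fitzpatrick function $\varphi_T$, and its greatest is $\sigma_T=\operatorname{cl}\operatorname{conv}(\pi+\delta_{\mathcal G(T)})$. One has
$$\sigma_T^*(x^*,x^{**})=\sup_{(y,y^*)\in\mathcal G(T)}\{\langle y,x^*\rangle+\langle x^{**},y^*\rangle-\langle y,y^*\rangle\},\qquad \varphi_T(x,x^*)=\sigma_T^*(x^*,x). \tag{1}$$

The graph of $\widetilde T$ is the set of points of $E^{**}\times E^*$ monotonically related to $\mathcal G(T)$. The operator $T$ is of type (D) if each such point is the weak\* $\times$ norm limit of a bounded net in $\mathcal G(T)$. We put $T^\sharp=\widetilde T^{-1}:E^*\rightrightarrows E^{**}$.

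**Theorem 2.1 ([8, 9, 10, 11]).** *Let $E$ be a Banach space.*

(a) *Let $T:E\rightrightarrows E^*$ be maximal monotone and $h\in\mathcal H_T$. Then $T$ is of type* (D) *if and only if $h^*\ge\pi$. In that case $T^\sharp$ is maximal monotone and $h^*\in\mathcal H_{T^\sharp}$.*

(b) *If $h$ is a proper lower semicontinuous convex function on $E\times E^*$ with $h\ge\pi$ and $h^*\ge\pi$, then $\{h=\pi\}$ is the graph of a maximal monotone operator of type* (D).

**Theorem 2.2 ([12, Lemma 3.5], [18, Proposition 5.2]).** *Let $S,T:E\rightrightarrows E^*$ be maximal monotone of type* (D), *$h\in\mathcal H_S$ and $k\in\mathcal H_T$.*

(a) *If $\bigcup_{\lambda>0}\lambda[D(S)-D(T)]=E$, then $S+T$ is maximal monotone of type* (D) *and $\operatorname{cl}H\in\mathcal H_{S+T}$, where*
$$H(x,x^*)=\inf_{u^*\in E^*}\{h(x,u^*)+k(x,x^*-u^*)\}.$$

(b) $\operatorname{cl}R(S)=\operatorname{cl}(p_2\operatorname{dom}h)$.

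**Definition 2.3.** Let $T:X\rightrightarrows X^*$ be maximal monotone. Put $T_0=T$ and, as long as $T_k$ is of type (D), put $T_{k+1}=T_k^\sharp$. We say that $T$ is *of type $(\mathrm D_n)$* if $T_0,\dots,T_{n-1}$ are defined and of type (D).

Thus $T_k$ is a maximal monotone operator on $X^{(k)}$. Given any $h\in\mathcal H_T$, Theorem 2.1(a) shows that $T$ is of type $(\mathrm D_n)$ exactly when the first $n$ conjugates of $h$ majorize $\pi$. The $n$-th conjugate then belongs to $\mathcal H_{T_n}$. Taking $h(x,x^*)=f(x)+f^*(x^*)$, we see that the subdifferential of a proper lower semicontinuous convex function $f$ is of type $(\mathrm D_n)$ for every $n$.

For such an $f$, the epigraph of $f^{**}$ is the weak\* closure of the epigraph of $f$. Hence $f^{**}$ majorizes every weak\* lower semicontinuous function on the bidual whose restriction is at most $f$. We need the following standard consequence.

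**Lemma 2.4.** *Let $f_0$ be a proper lower semicontinuous convex function on $E$, let $f_1,\dots,f_m$ be continuous seminorms and let $x^{**}\in\operatorname{dom}f_0^{**}$. There is a bounded net $(x_\alpha)$ in $E$, weak\* convergent to $x^{**}$, such that $\|x_\alpha\|\to\|x^{**}\|$ and $f_i(x_\alpha)\to f_i^{**}(x^{**})$ for $0\le i\le m$. Moreover, biconjugation commutes with finite sums and finite maxima of continuous seminorms.*

**Proof.** We may include the norm among the seminorms. For $f=\sum_i f_i$, the Fenchel–Rockafellar formula expresses $f^*$ as the infimal convolution of the $f_i^*$, so $f^{**}=\sum_i f_i^{**}$. Choose a net converging weak\* to $x^{**}$ with $f(x_\alpha)\to f^{**}(x^{**})$. Since $\liminf f_i(x_\alpha)\ge f_i^{**}(x^{**})$ for each $i$, every summand converges, and a tail of the net is bounded. The same net gives $(\max_i f_i)^{**}\le\max_i f_i^{**}$ for seminorms. The reverse inequality is obvious. □

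## 3. The operator of a scale of norms

In this section we reduce the persistence of type (D) to the pointwise convergence of a sequence of norms. Let $I=\mathbb N\cup\{\infty\}$.

**Definition 3.1.** A *scale* on $E$ is a family $P=(\nu_i)_{i\in I}$ of norms such that, for some $\kappa\ge1$,
$$\kappa\|\cdot\|\ge\nu_1\ge\nu_2\ge\dots\ge\nu_\infty\ge\|\cdot\|.$$
It is *continuous* if $\nu_i(x)\to\nu_\infty(x)$ for every $x\in E$. We write $P^{[j]}=(\nu_i^{[j]})_{i\in I}$ and $P^{**}=P^{[1]}$. These are scales with the same $\kappa$.

Let $\mathcal A\subseteq\mathbb R^I$ be the cone of all $a$ with $a_1\ge a_2\ge\dots\ge a_\infty\ge0$, endowed with the product topology. Put $\bar a=\lim_i a_i$, which may exceed $a_\infty$. Define
$$f_a=\sum_{i\in\mathbb N}(a_i-a_{i+1})\nu_i+\bar a\,\nu_\infty,\qquad Q(a)=\tfrac12a_1^2+\tfrac12\sum_{i\in\mathbb N}(a_i-a_{i+1})^2+\tfrac12a_\infty^2 .$$
Summing the identities $2(a_i-a_{i+1})a_i=a_i^2-a_{i+1}^2+(a_i-a_{i+1})^2$, we get
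$$\sum_{i\in\mathbb N}(a_i-a_{i+1})a_i+\bar a\,a_\infty=Q(a)-\tfrac12(\bar a-a_\infty)^2. \tag{2}$$
This is the positivity of triangular summation, familiar from Skorokhod's reflection problem. The corresponding skew part is the operator of Gossez [5] used in [1].

Call $a\in\mathcal A$ *admissible* for $(x,x^*)\in E\times E^*$ if $\nu_i(x)\le a_i$ for all $i\in I$ and $x^*\le f_a$ on $E$. Put
$$h_P(x,x^*)=\inf\{Q(a):a\text{ is admissible for }(x,x^*)\}.$$

**Lemma 3.2.** *Let $P$ be a scale on $E$.*

(a) *$h_P$ is convex and continuous, $h_P\ge\pi$, and $\kappa^{-2}\omega\le h_P\le2\kappa^2\omega$.*

(b) *If $E=F^*$, the norms $\nu_i$ are weak\* lower semicontinuous and $P$ is continuous, then $h_P$ is weak\* lower semicontinuous on $(F\times F^*)^*$.*

(c) *If $P$ is continuous and $\gamma=\lim_i\nu_i^{**}-\nu_\infty^{**}$, then*
$$h_P^*(y^*,y^{**})\ge\langle y^{**},y^*\rangle+\tfrac14\gamma(y^{**})^2\qquad\forall(y^*,y^{**})\in E^*\times E^{**}. \tag{3}$$

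**Proof.** (a) The admissible triples $(x,x^*,a)$ form a convex set and $Q$ is convex, so $h_P$ is convex. For admissible $a$, (2) gives $\langle x,x^*\rangle\le f_a(x)\le Q(a)$. Also $a_\infty\ge\|x\|$ and $\kappa a_1\ge\|x^*\|$, which gives the lower bound. The constant family $a_i=\max\{\kappa\|x\|,\|x^*\|\}$ is admissible, which gives the upper bound and hence continuity.

(b) The set $\mathcal A_c=\{a\in\mathcal A:Q(a)\le c\}$ is compact. For fixed $y\in E$, the series in
$$f_a(y)=a_1\nu_\infty(y)+\sum_{i\in\mathbb N}(a_i-a_{i+1})\big(\nu_i(y)-\nu_\infty(y)\big)$$
converges uniformly on $\mathcal A_c$, because $P$ is continuous. So $a\mapsto f_a(y)$ is continuous there, and the admissible triples with $a\in\mathcal A_c$ form a closed set for the weak\* topology in $(x,x^*)$. Its projection $\Pi_c$ along the compact factor $\mathcal A_c$ is weak\* closed. Finally, $\{h_P\le c\}=\bigcap_{c'>c}\Pi_{c'}$.

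(c) Put $b_i=\nu_i^{**}(y^{**})$, so that $b\in\mathcal A$ and $\gamma(y^{**})=\bar b-b_\infty$. Let $\varepsilon>0$ and choose $m$ with $b_m\le\bar b+\varepsilon$. By Lemma 2.4 there is $x\in E$ with
$$\langle x,y^*\rangle>\langle y^{**},y^*\rangle-\varepsilon,\qquad \nu_i(x)<b_i+\varepsilon\quad(i\in\{1,\dots,m,\infty\}).$$
As $P$ is continuous, $\nu_{N+1}(x)<b_\infty+\varepsilon$ for some $N\ge m$. Set $\theta=(b_m-b_\infty)/2\ge\gamma(y^{**})/2$ and
$$a_i=\begin{cases}b_{\min\{i,m\}}+\varepsilon,& i\le N,\\ b_\infty+\theta+\varepsilon,& i=N+1,\\ b_\infty+\varepsilon,& N+2\le i\le\infty.\end{cases}$$
Then $a\in\mathcal A$, $\bar a=a_\infty$, and $\nu_i(x)\le a_i\le b_i+2\varepsilon$ for all $i\in I$. In addition,
$$a_{N+1}-a_{N+2}=\theta,\qquad b_{N+1}-a_{N+1}\ge\theta-2\varepsilon.$$
The sum defining $f_a$ is finite, and its coefficients add up to $a_1$. By Lemma 2.4 and (2),
$$f_a^{**}(y^{**})-Q(a)=\sum_{i\in\mathbb N}(a_i-a_{i+1})(b_i-a_i)+a_\infty(b_\infty-a_\infty)\ge\theta^2-2\varepsilon a_1 .$$
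Now $h_P(x,x^*)\le Q(a)$ for every $x^*\le f_a$, and the supremum of $\langle y^{**},x^*\rangle$ over these $x^*$ is $f_a^{**}(y^{**})$. Therefore
$$h_P^*(y^*,y^{**})\ge\langle x,y^*\rangle+f_a^{**}(y^{**})-Q(a)\ge\langle y^{**},y^*\rangle+\tfrac14\gamma(y^{**})^2-\varepsilon-2\varepsilon(b_1+\varepsilon).$$
Let $\varepsilon\to0$. □

**Theorem 3.3.** *Let $P$ be a continuous scale on $E$. Then $\{h_P=\pi\}$ is the graph of a maximal monotone operator $T_P$ of type* (D)*, and the following statements hold.*

(a) *If $P^{**}$ is continuous, then $T_P^\sharp$ is of type* (D) *and $T_P^{\sharp\sharp}=T_{P^{**}}$.*

(b) *If $P^{**}$ is not continuous, then $R(T_P^\sharp)$ is not dense in $E^{**}$ and $T_P^\sharp$ is not of type* (D).

(c) *If $E=F^*$ and the norms of $P$ are weak\* lower semicontinuous, then $T_P=U^\sharp$ for a maximal monotone $U:F\rightrightarrows F^*$ of type* (D)*, and $h_P^*|_{F\times F^*}\in\mathcal H_U$.*

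**Proof.** The first assertion follows from Lemma 3.2(a), (c) and Theorem 2.1(b). In particular $h_P^*\in\mathcal H_{T_P^\sharp}$.

(a) Let $a$ be admissible for $(x,x^*)\in E\times E^*$. For every $m$ we have $x^*\le\sum_{i<m}(a_i-a_{i+1})\nu_i+a_m\nu_m$ on $E$. Take biconjugates and let $m\to\infty$. Since $P^{**}$ is continuous, we obtain
$$x^*\le\sum_{i\in\mathbb N}(a_i-a_{i+1})\nu_i^{**}+\bar a\,\nu_\infty^{**}\quad\text{on }E^{**}.$$
So $a$ is also admissible with respect to $P^{**}$, and $h_{P^{**}}\le h_P$ on $E\times E^*$. By Lemma 3.2(b), $h_{P^{**}}$ is weak\* lower semicontinuous. Hence
$$h_P^{**}\ge h_{P^{**}}\ge\pi.$$
By Theorem 2.1(a), $T_P^\sharp$ is of type (D) and $\mathcal G(T_P^{\sharp\sharp})=\{h_P^{**}=\pi\}\subseteq\mathcal G(T_{P^{**}})$. Equality follows from maximality.

(b) By (3), $R(T_P^\sharp)\subseteq\{\gamma=0\}$. This is a proper subset of $E^{**}$, and it is closed because $\gamma$ is a difference of continuous seminorms. On the other hand, $h_P^*\le\kappa^2\omega$ is finite-valued. If $T_P^\sharp$ were of type (D), its range would be dense by Theorem 2.2(b).

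(c) Let $g=h_P^*|_{F\times F^*}$. By (3), $g\ge\pi$. By Lemma 3.2(b) and the Fenchel–Moreau theorem, $g^*=h_P\ge\pi$. Apply Theorem 2.1 to $g$. □

## 4. The strictness of the hierarchy

We now need a scale that remains continuous under exactly $k$ biconjugations. The idea is that each passage to the bidual gives a sequence room for one more jump at infinity, and that variation seminorms can count these jumps. Seminorms of this kind go back to James's space. The extraction of longer patterns from higher duals appears in Davis, Johnson and Lindenstrauss [2].

Suppose that $(e_l)$ and $(e_i^*)$ are bounded sequences in $E$ and $E^*$ such that
$$\langle e_l,e_i^*\rangle=1\ \text{ if } l\le i,\qquad \langle e_l,e_i^*\rangle=0\ \text{ if } l>i. \tag{4}$$
For $r,m\in\mathbb N$, define the continuous seminorm
$$v_{r,m}(x)=\sup\Big\{\sum_{t=1}^r|\langle x,e^*_{i_t}-e^*_{i_{t-1}}\rangle|:\ m\le i_0\le i_1\le\dots\le i_r\Big\}.$$
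Let $Z_1,\dots,Z_j$ be subsets of $E^{(2j+1)}$. An *$m$-chain* is a finite list consisting of $j+1$ consecutive blocks, any of which may be empty. The first block consists of functionals $e_i^*$, $i\ge m$, with nondecreasing indices. It is followed by a block of elements of $Z_1$, then by one of elements of $Z_2$, and so on. Within these last $j$ blocks the order is arbitrary and repetitions are allowed.

**Lemma 4.1.** *Assume* (4). *For every $j\ge0$ there are nonempty bounded sets $Z_1,\dots,Z_j\subseteq E^{(2j+1)}$ and points $u_1,\dots,u_j\in E^{(2j)}$ such that:*

(a) *for all $r,m\in\mathbb N$ and $x\in E^{(2j)}$,*
$$v_{r,m}^{[j]}(x)=\sup\Big\{\sum_{t=1}^r|\langle x,\xi_t-\xi_{t-1}\rangle|:\ (\xi_0,\dots,\xi_r)\text{ is an $m$-chain}\Big\};$$

(b) *every $e_l$ equals $1$ on every $Z_s$; every $u_t$ vanishes at all $e_i^*$, vanishes on $Z_s$ for $s<t$, and equals $1$ on $Z_s$ for $s\ge t$.*

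**Proof.** There is nothing to prove for $j=0$. Assume the statement for $j$ and put $Y=E^{(2j)}$. In this proof, bars denote closures for $\sigma(Y^*,Y)$. Define nonempty weak\* compact convex subsets of $Y^*\subseteq Y^{***}$ by
$$Z_1'=\bigcap_{N}\overline{\operatorname{conv}}\{e_i^*:i\ge N\},\qquad Z'_{s+1}=\overline{\operatorname{conv}}\,Z_s\quad(1\le s\le j).$$
Put $u'_{t+1}=u_t$, and let $u_1'$ be a weak\* cluster point of $(e_l)$ in $Y^{**}$. The points $e_l$ and $u_t$ are weak\* continuous on $Y^*$, so they take the required values on the new sets. It follows that $u_1'$ equals $1$ on all the new sets. By (4), it vanishes at each $e_i^*$. This proves (b).

Fix $r,m$. Let $A$ be the set of all sums $\sum_{t=1}^r\epsilon_t(\xi_t-\xi_{t-1})$, where $\epsilon_t=\pm1$ and $(\xi_0,\dots,\xi_r)$ is an $m$-chain for the old sets. Define $A'$ in the same way from the new sets, and put $K=\overline{\operatorname{conv}}\,A$. By the induction hypothesis, the conjugate of $v_{r,m}^{[j]}$ is $\delta_K$. Thus we must prove
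$$\sup_K x^{**}=\sup_{A'}x^{**}\qquad\forall x^{**}\in Y^{**}. \tag{5}$$

We first show that $A'\subseteq K$. Write an element of $A'$ as $\xi=\sum_{t=0}^rc_t\xi_t$, where the $c_t$ are determined by the signs, and let $x\in Y$. Going from left to right, replace each entry from $Z_1'$ by some $e_i^*$ with $i\ge m$ larger than all previous indices, and each entry from $Z'_{s+1}$ by an element of $Z_s$. By the definition of the new sets, this can be done with an arbitrarily small decrease of each term $c_t\langle x,\xi_t\rangle$. The result is an old chain, so $\langle x,\xi\rangle\le\sup_Ax$. By separation, $\xi\in K$.

Next, $\overline A\subseteq A'$. Indeed, every net in $A$ has a subnet along which the signs and block lengths are constant, each entry converges weak\*, and each index is either constant or tends to infinity. The constant indices come first, and the other entries of the first block converge to points of $Z_1'$. So the limits of the entries form a new chain.

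Fixing the signs, block lengths and indices exhibits $A'$ as a countable union of weak\* compact convex sets $A'_l$. Each $\xi\in K$ is the barycenter of a Radon probability measure on $\overline A$ [16, Proposition 1.2]. Split this measure over the Borel sets $\overline A\cap A'_l\setminus\bigcup_{l'<l}A'_{l'}$. This gives $\xi=\sum_l\mu_l\zeta_l$, with $\zeta_l\in A'_l$, $\mu_l\ge0$ and $\sum_l\mu_l=1$. The series converges in norm because $A'$ is bounded. Hence $\langle x^{**},\xi\rangle\le\sup_{A'}x^{**}$, and (5) follows. □

**Lemma 4.2.** *Assume* (4)*, and let $k\ge0$ and $\kappa>1$. There is a scale $P$ on $E$, with constant $\kappa$, such that $P^{[0]},\dots,P^{[k]}$ are continuous and $P^{[k+1]}$ is not. If $E=F^*$ and all $e_i^*$ belong to $F$, its norms are weak\* lower semicontinuous.*

**Proof.** Put $r=k+1$, $N=2r^2$ and
$$w_\infty=k\,v_{1,1}+\frac rN\,v_{N,1},\qquad w_i=\max\{w_\infty,v_{r,i}\}\quad(i\in\mathbb N).$$
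For small $\eta>0$, the norms $\nu_i=\|\cdot\|+\eta w_i$, $i\in I$, form a scale with constant $\kappa$. The last assertion of the lemma is clear. By Lemma 2.4, the defining formulas remain valid after any number of biconjugations.

Let $x\in E^{(2k)}$, apply Lemma 4.1 with $j=k$, and put $\beta=v_{N,1}^{[k]}(x)/N$. Chains alternating between two points of $Z_s$ show that the oscillation of $x$ on $Z_s$ is at most $\beta$. Chains of functionals $e_i^*$ show in the same way that
$$\limsup_i\langle x,e_i^*\rangle-\liminf_i\langle x,e_i^*\rangle\le\beta.$$
Given $\varepsilon>0$, for large $m$ each step within a block of an $m$-chain therefore contributes at most $\beta+\varepsilon$. There are at most $k$ steps between different blocks, and each contributes at most $v_{1,1}^{[k]}(x)$. Hence
$$\lim_m v_{r,m}^{[k]}(x)\le k\,v_{1,1}^{[k]}(x)+r\beta=w_\infty^{[k]}(x).$$
So $P^{[k]}$ is continuous, and so are its restrictions $P^{[j]}$, $j\le k$.

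Now apply Lemma 4.1 with $j=r$, and let $u=u_1-u_2+\dots+(-1)^{r-1}u_r$. This point vanishes at all $e_i^*$ and takes the values $1,0,1,\dots$ on $Z_1,\dots,Z_r$. Thus $v_{1,1}^{[r]}(u)=1$ and $v_{N,1}^{[r]}(u)=v_{r,i}^{[r]}(u)=r$. It follows that
$$w_\infty^{[r]}(u)=k+\tfrac12,\qquad w_i^{[r]}(u)=k+1\quad(i\in\mathbb N),$$
so $P^{[k+1]}$ is not continuous. □

**Theorem 4.3.** *Let $X$ be a nonreflexive Banach space, $n\ge1$ and $0<\varepsilon<1$. There is a maximal monotone operator $T:X\rightrightarrows X^*$ such that:*

(a) *$T$ is of type $(\mathrm D_n)$ but not of type $(\mathrm D_{n+1})$;*

(b) *$T_0,\dots,T_n$ have finite-valued Fitzpatrick functions, $T_0,\dots,T_{n-1}$ have dense range, and $T_n$ does not;*

(c) *$\langle x,x^*\rangle\ge\frac{1-\varepsilon}2(\|x\|^2+\|x^*\|^2)$ for all $(x,x^*)\in\mathcal G(T)$.*

**Proof.** By James's sequential criterion for nonreflexivity [6], there are bounded sequences $(x_i)$ in $X$ and $(x_l^*)$ in $X^*$ such that $\langle x_i,x_l^*\rangle$ equals $1$ for $l\le i$ and $0$ for $l>i$. Choose $\kappa>1$ with $\kappa^{-2}\ge1-\varepsilon$.

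Suppose that $n=2k+1$. Condition (4) holds with $E=X$, $e_l=x_l$ and $e_i^*=x_1^*-x_{i+1}^*$. Take $P$ from Lemma 4.2 and put $T=T_P$. By Theorem 3.3(a), the operators $T_0,\dots,T_{2k}$ are of type (D) and $T_{2k}=T_{P^{[k]}}$. By Theorem 3.3(b), $T_{2k+1}$ is not of type (D) and its range is not dense.

Suppose that $n=2k+2$. Condition (4) holds with $E=X^*$, $e_l=x_l^*$ and $e_i^*=x_i\in X$. The scale of Lemma 4.2 then consists of weak\* lower semicontinuous norms. Theorem 3.3(c) gives an operator $T$ of type (D) on $X$ with $T_1=T_P$, and the preceding argument applies to $T_1$.

In both cases $T$ has a representation lying between two positive multiples of $\omega$, and this property passes to conjugates. The rest of (b) follows from Theorems 2.1(a) and 2.2(b). Finally, $\pi=h_P\ge\kappa^{-2}\omega$ on $\mathcal G(T_P)$. This gives (c), since $T=T_P$ in the first case and $\mathcal G(T^{-1})\subseteq\mathcal G(T_P)$ in the second. □

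With $\varepsilon=0$, the inequality in (c) describes the graph of $J$. So these operators occur arbitrarily near the duality mapping, in the sense of (c), although $J$ is of type $(\mathrm D_n)$ for all $n$.

Every maximal monotone operator on a reflexive space is of type (D), so we also obtain the following characterization.

**Corollary 4.4.** *Fix $n\ge1$. A Banach space is reflexive if and only if every maximal monotone operator of type $(\mathrm D_n)$ on it is of type $(\mathrm D_{n+1})$.*

## 5. The interior of the range

We turn to James's theorem. Its classical proof [7], in the form given by Pryce [17], first passes to a subsequence on whose cluster points certain convex functions are constant, and then performs a series of approximate minimizations. We follow this plan, but no convex potential is available. Type (D) of $T$ will replace it in the first step, and type (D) of $T^\sharp$ in the second.

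**Lemma 5.1.** *Let $T:X\rightrightarrows X^*$ be maximal monotone of type* (D) *and let $c>0$. There is no bounded sequence $(x_n,x_n^*)$ in $\mathcal G(T)$ with $\langle x_n,x_m^*-x_n^*\rangle\ge c$ whenever $m>n$.*

**Proof.** Suppose there is one. Along a free ultrafilter, let $x_n\to x^{**}$ and $x_n^*\to x^*$ weak\*, and let $\langle x_n,x_n^*\rangle\to\ell$. Taking limits first in $m$ and then in $n$ gives $\langle x^{**},x^*\rangle\ge\ell+c$. Monotonicity and (1) give $\sigma_T^*(x^*,x^{**})\le\ell$. This contradicts Theorem 2.1(a). □

For a sequence $(e_n^*)$ in the closed unit ball $B_{X^*}$ and an infinite set $N\subseteq\mathbb N$, put
$$L(N)=\bigcap_m\overline{\operatorname{conv}}^{\,w^*}\{e_n^*:n\in N,\ n\ge m\}.$$
This is a nonempty convex subset of $B_{X^*}$, and $L(N')\subseteq L(N)$ whenever $N'\setminus N$ is finite.

**Lemma 5.2.** *Let $T:X\rightrightarrows X^*$ be maximal monotone of type* (D)*, let $\rho>0$ and let $M:\rho B_{X^*}\to X$ be a bounded selection of $T^{-1}$. Let $(e_n^*)$ be a sequence in $B_{X^*}$ with closed linear span $W$, and put*
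$$\Omega=\{(w^*,t)\in W\times\,]0,+\infty[\ :\ \|w^*\|+t\le\rho\}.$$
*There is an infinite set $N\subseteq\mathbb N$ such that, for all $u^*,v^*\in L(N)$ and $d^*=v^*-u^*$,*
$$\langle M(w^*-tu^*-sd^*),d^*\rangle=0\qquad\text{whenever }(w^*,t)\in\Omega,\ 0<s<t. \tag{6}$$

**Proof.** Fix $(w^*,t)\in\Omega$ and $\varepsilon>0$. We claim that every infinite $N_1\subseteq\mathbb N$ has an infinite subset $N$ with
$$\langle M(w^*-tu^*),u^*-v^*\rangle\le\varepsilon\qquad\forall u^*,v^*\in L(N). \tag{7}$$
Suppose not. Given an infinite $N_k\subseteq N_1$, choose $u_k^*,v_k^*\in L(N_k)$ violating (7), and put $x_k^*=w^*-tu_k^*$ and $x_k=Mx_k^*$. Choose an infinite $N_{k+1}\subseteq N_k$ along which $\langle x_k,e_n^*\rangle$ converges to its lower limit over $N_k$. Then $x_k$ is constant on $L(N_{k+1})$, with value at most $\langle x_k,v_k^*\rangle$. Consequently,
$$\langle x_k,x_m^*-x_k^*\rangle=t\langle x_k,u_k^*-u_m^*\rangle\ge t\varepsilon\qquad(m>k),$$
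contrary to Lemma 5.1.

Let $\Omega_0$ be a countable dense subset of $\Omega$. A diagonal argument gives a single $N$ for which (7) holds with $\varepsilon=0$ for every $(w^*,t)\in\Omega_0$. Apply this inequality at the point $u^*+(s/t)d^*\in L(N)$, once against $u^*$ and once against $v^*$. This proves (6) on $\Omega_0$.

Now let $(w_k^*,t_k)\in\Omega_0$ converge to $(w^*,t)\in\Omega$, and let $s,s'\in\,]0,t[$. Put $x=M(w^*-tu^*-sd^*)$. For large $k$, the points $M(w_k^*-t_ku^*-s'd^*)$ are defined, are bounded and annihilate $d^*$. Passing to the limit in the monotonicity inequality between these points and $x$ gives $(s'-s)\langle x,d^*\rangle\ge0$. As $s'$ may lie on either side of $s$, (6) follows. □

**Lemma 5.3.** *Let $A:E\rightrightarrows E^*$ be maximal monotone of type* (D) *and let $C\subseteq\operatorname{int}D(A)$ be nonempty, closed, bounded and convex. For every $\varepsilon>0$ there are $x\in C$ and $x^*\in A(x)$ with $\langle y-x,x^*\rangle\ge-\varepsilon$ for all $y\in C$.*

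**Proof.** Apply Theorem 2.2(a) to $A$ and $\partial\delta_C$, with $k(x,x^*)=\delta_C(x)+\delta_C^*(x^*)$. As $\delta_C^*$ is finite-valued, $p_2\operatorname{dom}H=E^*$. By Theorem 2.2(b), there are $x\in C$, $x^*\in A(x)$ and $n^*\in\partial\delta_C(x)$ with $\|x^*+n^*\|\operatorname{diam}C\le\varepsilon$. It remains to use $\langle y-x,n^*\rangle\le0$. □

**Theorem 5.4.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ be maximal monotone of type $(\mathrm D_2)$. For every $x^*\in\operatorname{int}R(T)$ one has $T^\sharp(x^*)\subseteq X$. In particular, $T^{-1}(x^*)$ is weakly compact.*

**Proof.** After a translation, $x^*=0$. A monotone operator is locally bounded at interior points of its domain [19]. So there is $\rho>0$ such that $\rho B_{X^*}\subseteq R(T)$ and $T^\sharp$ is bounded on $\rho B_{X^*}$. Fix a selection $M$ of $T^{-1}$ on this ball. The set $T^\sharp(0)$ is bounded and weak\* closed, and its intersection with $X$ is $T^{-1}(0)$. Hence the second assertion follows from the first.

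Suppose that $x^{**}\in T^\sharp(0)$ satisfies $\operatorname{dist}(x^{**},X)>\delta>0$. Since $T$ is of type (D), $(x^{**},0)$ is the weak\* $\times$ norm limit of a bounded net in $\mathcal G(T)$. Choose alternately $e_n^*\in B_{X^*}$ and terms $(x_n,x_n^*)$ of this net such that
$$\langle x_i,e_n^*\rangle=0\ \ (i<n),\qquad\langle x^{**},e_n^*\rangle>\delta,\qquad\langle x_n,e_i^*\rangle>\delta\ \ (i\le n),\qquad\|x_n^*\|\le1/n.$$
The choice of $e_n^*$ is possible because, for a finite-dimensional subspace $F\subseteq X$, the norm of $x^{**}$ on $F^\perp$ equals $\operatorname{dist}(x^{**},F)$. Let $z_0^{**}$ be a weak\* cluster point of $(x_n)$. Then $z_0^{**}\in T^\sharp(0)$ and $\langle z_0^{**},e_i^*\rangle\ge\delta$ for all $i$. Moreover, $z_0^{**}$ vanishes on $L(\mathbb N)$, since every $x_n$ does.

Take $N$ from Lemma 5.2 and fix $u^*\in L(N)$. For $n\ge0$, let $C_n$ be the norm-closed convex hull of $\{e_i^*:i\in N,\ i\ge n\}$. Put $\theta_n=2^{-n-2}\rho$ for $n\ge1$. We construct $c_n^*\in C_n$ and $z_n^{**}$ such that
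$$y_n^*:=\sum_{i=1}^n\theta_i(c_i^*-u^*),\qquad z_n^{**}\in T^\sharp(y_n^*),\qquad m_n:=\inf_{c^*\in C_n}\langle z_n^{**},c^*-u^*\rangle>\frac\delta2. \tag{8}$$
This holds for $n=0$, with $y_0^*=0$. Given step $n-1$, choose $0<\varepsilon<m_{n-1}-\delta/2$. The operator $T^\sharp$ is of type (D), so Lemma 5.3 applies to it and to the set
$$y_{n-1}^*+\theta_n(C_n-u^*)\subseteq\tfrac\rho2B_{X^*}.$$
It yields $c_n^*\in C_n$ and $z_n^{**}\in T^\sharp(y_n^*)$ with $\langle z_n^{**},c^*-c_n^*\rangle\ge-\varepsilon$ for all $c^*\in C_n$. By monotonicity,
$$\langle z_n^{**},c_n^*-u^*\rangle\ge\langle z_{n-1}^{**},c_n^*-u^*\rangle\ge m_{n-1}.$$
Thus $m_n\ge m_{n-1}-\varepsilon>\delta/2$.

Let $y^*=\lim_n y_n^*$ and $r_n=\sum_{i>n}\theta_i$. Then
$$y^*-y_n^*=r_n(b_n^*-u^*)\quad\text{with }b_n^*\in C_{n+1}.$$
Let $v^*$ be a weak\* cluster point of $(b_n^*)$. It belongs to $L(N)$. Put $d^*=v^*-u^*$. Both $y^*$ and $\frac12(y^*+y_n^*)$ have the form $w^*-tu^*$ with $(w^*,t)\in\Omega$ and $t\ge\rho/8$. By (6), the points
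$$x=M\big(y^*-\tfrac\rho{16}d^*\big),\qquad x_{n,s}=M\big(\tfrac12(y^*+y_n^*)-sd^*\big)\quad(0<s<\rho/8)$$
annihilate $d^*$. Using monotonicity first between $x$ and $x_{n,s}$, and then between $x_{n,s}$ and $z_n^{**}$, we therefore get
$$\langle x,b_n^*-u^*\rangle\ge\langle x_{n,s},b_n^*-u^*\rangle\ge\langle z_n^{**},b_n^*-u^*\rangle-\frac{2s}{r_n}|\langle z_n^{**},d^*\rangle|.$$
Let $s\to0$. By (8), $\langle x,b_n^*-u^*\rangle\ge\delta/2$ for every $n$. Since $x\in X$, it follows that $\langle x,d^*\rangle\ge\delta/2$, a contradiction. □

## 6. The surjectivity of an operator and of a sum

A surjective maximal monotone operator is always of type (D): take $y^*=x^*$ in (1) and use Theorem 2.1(a). The next theorem describes its higher types completely. For $c>0$, put
$$K_c(T)=p_1\{z\in X\times X^*:\ \|z\|\le c,\ \varphi_T(z)\le c\}.$$
The projection on $X$ of any bounded subset of $\mathcal G(T)$ lies in one of these sets.

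**Theorem 6.1.** *Let $X$ be a Banach space and $T:X\rightrightarrows X^*$ be maximal monotone with $R(T)=X^*$. The following statements are equivalent:*

(a) *$T$ is of type $(\mathrm D_2)$;*

(b) *$K_c(T)$ is weakly compact for every $c>0$;*

(c) *$T$ is of type $(\mathrm D_n)$ for every $n$.*

*If they hold and $D(T)$ has nonempty interior, then $X$ is reflexive.*

**Proof.** (a) ⟹ (b) By Theorem 5.4, $R(T^\sharp)\subseteq X$. Since $\sigma_T^*\in\mathcal H_{T^\sharp}$, Theorem 2.2(b) gives $\operatorname{dom}\sigma_T^*\subseteq X^*\times X$. By (1), $K_c(T)$ is then the second projection of the weak\* compact set
$$\{z\in X^*\times X^{**}:\|z\|\le c,\ \sigma_T^*(z)\le c\}.$$
So it is weak\* compact in $X^{**}$ and contained in $X$, that is, weakly compact.

(b) ⟹ (c) By (b) and the definition of type (D), $\widetilde T=T$. Put $h_0=\sigma_T$ and $h_1=\sigma_{T_1}$. Then $h_1(x^*,x)=h_0(x,x^*)$ on $X^*\times X$, and $h_1=+\infty$ elsewhere. We claim that $h_0^{[j]}\ge\pi$ and $h_1^{[j]}\ge\pi$ for all $j$.

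Fix $c>0$ and let $\Gamma_j=\{z:\|z\|<c,\ h_0^{[j]}(z)<c\}$. We have $p_1\Gamma_0\subseteq K_c(T)$, and by Lemma 2.4 the set $\Gamma_{j+1}$ lies in the weak\* closure of $\Gamma_j$. A weakly compact subset of $X$ is weak\* closed in every even dual, so $p_1\Gamma_j\subseteq K_c(T)$ for all $j$. As $c$ is arbitrary, every $(x,\xi)\in\operatorname{dom}h_0^{[j]}$ has $x\in X$. Continuous affine minorants persist under biconjugation. Hence
$$h_0^{[j]}(x,\xi)\ge\sup_{(y,y^*)\in\mathcal G(T)}\{\langle x,y^*\rangle+\langle y,\xi\rangle-\langle y,y^*\rangle\}=\varphi_T(x,\xi|_X)\ge\langle x,\xi\rangle .$$
The same argument, with the coordinates interchanged, proves the claim for $h_1$.

Suppose now that $T_0,\dots,T_{k-1}$ are of type (D), with $k\ge1$. The $k$-th conjugate of $h_0$ and the $(k-1)$-th conjugate of $h_1$ both belong to $\mathcal H_{T_k}$. The conjugate of one of these two functions is covered by the claim. So $T_k$ is of type (D), by Theorem 2.1(a).

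(c) ⟹ (a) is trivial. Finally, $T$ is locally bounded at any interior point of $D(T)$. If such a point exists, some $K_c(T)$ contains a ball, and (b) implies reflexivity. □

**Remark 6.2.** (a) Let $f$ be proper, lower semicontinuous and convex, with $\partial f$ surjective. Then $f^*$ is finite-valued, so the sublevel sets of $f$ are bounded by the uniform boundedness principle. Since $\varphi_{\partial f}(x,0)\le f(x)+f^*(0)$, Theorem 6.1 shows that they are weakly compact. This recovers the results of James and Saint Raymond quoted in the introduction, neither of which was used above.

(b) The conditions of Theorem 6.1 can fail, as an example of the kind studied in [1] shows. The map $A:\ell^1\to c_0$, $(Ay)_k=\sum_{i\ge k}y_i$, is linear, continuous and monotone. So $T=A^{-1}$ is a surjective maximal monotone operator on $c_0$. But $K_2(T)$ contains the summing basis of $c_0$ and is not weakly compact.

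To apply these results to sums, we need to know that sums preserve type $(\mathrm D_2)$.

**Lemma 6.3.** *Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type $(\mathrm D_2)$, with*
$$\bigcup_{\lambda>0}\lambda[D(S)-D(T)]=X. \tag{9}$$
*Then $S+T$ is maximal monotone of type $(\mathrm D_2)$.*

**Proof.** With the notation of Theorem 2.2(a), it suffices to show that $H^{**}\ge\pi$. Let $H^{**}(x^{**},x^{***})<c$. Apply Lemma 2.4 to $\operatorname{cl}H$ and perturb the resulting net by vectors tending to zero in norm. We obtain a bounded net $(x_\alpha,x_\alpha^*)$ converging weak\* to $(x^{**},x^{***})$, and points $u_\alpha^*\in X^*$, such that
$$h(x_\alpha,u_\alpha^*)+k(x_\alpha,x_\alpha^*-u_\alpha^*)<c.$$
Since $h\ge\varphi_S$ and $k\ge\varphi_T$, formula (1) gives $\sup_\alpha\langle a-b,u_\alpha^*\rangle<+\infty$ for all $a\in D(S)$ and $b\in D(T)$. By (9) and the uniform boundedness principle, $(u_\alpha^*)$ is bounded. Pass to a subnet converging weak\* to $u^{***}\in X^{***}$. Then
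$$c\ge h^{**}(x^{**},u^{***})+k^{**}(x^{**},x^{***}-u^{***})\ge\langle x^{**},x^{***}\rangle. \qquad\square$$

**Corollary 6.4.** *Let $X$ be a Banach space and $S,T:X\rightrightarrows X^*$ be maximal monotone operators of type $(\mathrm D_2)$ satisfying* (9).

(a) *If $w^*\in\operatorname{int}R(S+T)$, then every solution of $w^*\in\widetilde S(x^{**})+\widetilde T(x^{**})$ belongs to $X$.*

(b) *$R(S+T)=X^*$ if and only if $R(\widetilde S+\widetilde T)=X^*$ and $D(\widetilde S)\cap D(\widetilde T)\subseteq X$.*

(c) *If $R(S+T)=X^*$ and $D(S)\cap D(T)$ has nonempty interior, then $X$ is reflexive.*

**Proof.** Adding the defining inequalities gives $\mathcal G(\widetilde S+\widetilde T)\subseteq\mathcal G(\widetilde{S+T})$. So (a) follows from Lemma 6.3 and Theorem 5.4, and it implies the "only if" part of (b). The "if" part holds because $\widetilde S$ and $\widetilde T$ coincide with $S$ and $T$ on $X$. Statement (c) follows from Lemma 6.3 and Theorem 6.1. □

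Taking $T=J$ gives a converse to Rockafellar's theorem that involves a single operator: if $S$ is of type $(\mathrm D_2)$, $\operatorname{int}D(S)\ne\emptyset$ and $R(S+J)=X^*$, then $X$ is reflexive.

## References

[1] O. Bueno, B. F. Svaiter: A maximal monotone operator of type (D) for which maximal monotone extension to the bidual is not of type (D), J. Convex Analysis 19 (2012) 295–300; arXiv:1103.0545.

[2] W. J. Davis, W. B. Johnson, J. Lindenstrauss: The $\ell_1^n$ problem and degrees of non-reflexivity, Studia Math. 55 (1976) 123–139.

[3] S. Fitzpatrick: Representing monotone operators by convex functions, Proc. Cent. Math. Anal. Aust. Natl. Univ. 20 (1988) 59–65.

[4] J.-P. Gossez: Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs, J. Math. Anal. Appl. 34 (1971) 371–395.

[5] J.-P. Gossez: On the range of a coercive maximal monotone operator in a nonreflexive Banach space, Proc. Amer. Math. Soc. 35 (1972) 88–92.

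[6] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[7] R. C. James: Weakly compact sets, Trans. Amer. Math. Soc. 113 (1964) 129–140.

[8] M. Marques Alves, B. F. Svaiter: Brønsted-Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces, J. Convex Analysis 15 (2008) 693–706.

[9] M. Marques Alves, B. F. Svaiter: Maximal monotone operators with a unique extension to the bidual, J. Convex Analysis 16 (2009) 409–421.

[10] M. Marques Alves, B. F. Svaiter: A new old class of maximal monotone operators, J. Convex Analysis 16 (2009) 881–890.

[11] M. Marques Alves, B. F. Svaiter: On Gossez type (D) maximal monotone operators, J. Convex Analysis 17 (2010) 1077–1088.

[12] M. Marques Alves, B. F. Svaiter: On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces, J. Convex Analysis 18 (2011) 209–226.

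[13] J. E. Martínez-Legaz: Some generalizations of Rockafellar's surjectivity theorem, Pac. J. Optim. 4 (2008) 527–548.

[14] W. B. Moors: Weak compactness of sublevel sets, Proc. Amer. Math. Soc. 145 (2017) 3377–3379.

[15] J. Orihuela, M. Ruiz Galán: A coercive James's weak compactness theorem and nonlinear variational problems, Nonlinear Anal. 75 (2012) 598–611.

[16] R. R. Phelps: Lectures on Choquet's Theorem, 2nd ed., Lecture Notes in Math. 1757, Springer, Berlin (2001).

[17] J. D. Pryce: Weak compactness in locally convex spaces, Proc. Amer. Math. Soc. 17 (1966) 148–155.

[18] M. Rocco, J. E. Martínez-Legaz: On surjectivity results for maximal monotone operators of type (D), J. Convex Analysis 18 (2011) 545–576.

[19] R. T. Rockafellar: Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397–407.

[20] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

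[21] J. Saint Raymond: Weak compactness and variational characterization of the convexity, Mediterr. J. Math. 10 (2013) 927–940.

[22] S. Simons: Quasidense monotone multifunctions, Set-Valued Var. Anal. 26 (2018) 5–26.
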